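# When Are Principal Components Optimal for Bump Hunting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode hunting looks for a box of given probability and least volume. Rotating first to principal components (PC) is common, but the rotation has been justified only for elliptical distributions. We show that, for independent components, its value is decided by comparing their densities with the normal one. If the components are lighter than normal, a PC box has the least volume among all parallelotopes, in every dimension and at every probability level. If they are heavier, the opposite holds: in coordinates that make the best PC box a cube, every rotation of that cube has at least as much probability. We then drop independence. For sign-symmetric log-concave distributions in high dimension, the optimal volume is determined by one-dimensional quantiles, up to a factor $1+o(1)$ per side. We deduce that the PC box is optimal in this asymptotic sense whenever the density is a decreasing log-concave function of the squared components.

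**Key words:** Bump hunting, Independent components, Log-concavity, Mode hunting, Peakedness, Principal components.

## 1 Introduction

The Patient Rule Induction Method (PRIM) of Friedman and Fisher (1999) describes a bump by a box parallel to the coordinate axes. Its output therefore depends on the axes, and Dazard and Rao (2010) proposed running it after a local, sparse PC rotation. Díaz-Pachón, Dazard and Rao (2014) studied the rotation under normality. They introduced fastPRIM, which peels all components at once, and observed that the smallest box containing an ellipsoid of concentration lies along the PC axes. They also suggested that their approach extends to all symmetric distributions with finite second moment.

Later, Liu et al. (2023) proved volume optimality for normal and elliptical Laplace vectors. They showed that the components of least variance are the ones to keep when the dimension is reduced, and gave a counterexample outside these families. Liu, Díaz-Pachón and Rao (2026) compared inter-quantile boxes for general elliptical distributions. In all these positive results the level sets are ellipsoids.

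As an example of what happens otherwise, take two independent variables with density $e^{-|x|}/2$. The square $[-t,t]^2$ has probability $(1-e^{-t})^2$. After a rotation by $45^\circ$ it has probability $1-(1+\sqrt2t)e^{-\sqrt2t}$. At $t=2$ these values are $0.748$ and $0.774$. For two uniform variables, in contrast, no rotation can help.

The aim of this paper is to find what separates the two cases. For independent components it is the concavity or convexity of the log-density as a function of $x^2$. The proof rests on the peakedness comparison of Kanter (1977), which Vaaler (1979) and Meyer and Pajor (1988) applied to sections of cubes and $\ell_q$ balls. There a density is compared with a normal density of the same mass and the same height at the origin. We use an unnormalized normal curve that is tangent at the edge of the box. The optimality condition of the best PC box turns out to say precisely that this box is a cube for the product of the tangent curves.

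Section 2 fixes notation. Section 3 extends fastPRIM to non-normal components and constructs the tangent curves. Section 4 proves the exact dichotomy, Theorems 1 and 2. Section 5 treats dependent components: Theorem 3 reduces the problem to marginal quantiles, and Theorem 4 gives asymptotic optimality of the PC box. Section 6 contains examples.

## 2 Notation and basic concepts

Let $X$ be a random vector in $\mathbb R^p$, $p\ge2$. A *parallelotope* is a set
$$P=\{x:\langle a_i,x\rangle\in I_i,\ i=1,\dots,p\},$$
where the $a_i$ are the rows of an invertible matrix $A$ and the $I_i$ are compact intervals of positive length. Its volume is $\prod_i|I_i|/|\det A|$. Rectangular boxes in any rotation are special cases. For $\beta\in(0,1)$ put
$$V_\beta=\inf\{\operatorname{Vol}(P):\mathbf P[X\in P]\ge\beta\}.$$
A parallelotope attaining the infimum is *optimal*. The standard normal measure on $\mathbb R^p$ is $\gamma_p$.

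### 2.1 Principal Components

Write $X=\mu+\Gamma Y$, with $\Gamma$ orthogonal. We will assume that the coordinates of $Y$ are independent, or that its law is invariant under changes of their signs. In both cases the $Y_j$ are principal components of $X$ whenever second moments exist. A *PC box* is a box parallel to the axes of $Y$. From now on we work with $Y$.

**Remark 1.** The problem is affinely invariant, so all results hold for any invertible $\Gamma$. This covers the model of independent component analysis.

### 2.2 Light and Heavy Components

Let $f$ be a unimodal density on $\mathbb R$, and let $f^*$ be its symmetric decreasing rearrangement. The largest probability of an interval of length $2t$ is
$$Q(t)=\int_{-t}^tf^*.$$

- We call $f$ *light* if $s\mapsto\log f^*(\sqrt s)$ is concave on $(0,\infty)$, the value $-\infty$ being allowed.
- We call $f$ *heavy* if $f$ is even and $s\mapsto\log f(\sqrt s)$ is finite and convex on $(0,\infty)$.

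We add *strictly* if the concavity or convexity is strict where the function is finite. For even densities these are the strongly sub- and super-Gaussian classes of signal processing (Palmer, Kreutz-Delgado and Makeig, 2010).

The normal density belongs to both classes. The uniform, half-normal and unimodal symmetric beta densities are light. Every normal scale mixture is heavy, because $f(\sqrt s)$ is then a Laplace transform. This includes the Laplace, logistic, Student and symmetric stable laws.

### 2.3 Known Inequalities

We use Prékopa's theorem that marginals of log-concave functions are log-concave. We also use Anderson's theorem that, under an even log-concave density, translating an origin-symmetric convex set cannot increase its probability. Three further results are needed.

**(A)** (Brascamp, Lieb and Luttinger, 1974.) For nonnegative integrable functions $h_k$ on $\mathbb R$ and vectors $v_k\in\mathbb R^p$,
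$$\int\prod_kh_k(\langle v_k,y\rangle)\,dy\le\int\prod_kh_k^*(\langle v_k,y\rangle)\,dy.$$

**(B)** Let $Y$ be log-concave with mean zero and identity covariance. There is a universal constant $C$ with the following two properties. For locally Lipschitz $\Psi$, the Poincaré inequality $\operatorname{Var}\Psi(Y)\le C\log p\ \mathbf E|\nabla\Psi(Y)|^2$ holds (Klartag, 2023). For polynomials $R$ of degree $d$ and $r\ge2$, we have $\|R(Y)\|_r\le(Cr)^d\|R(Y)\|_2$ (Carbery and Wright, 2001).

**(C)** (Ball, 1988.) If $h$ is even and log-concave, $0<\int h<\infty$ and $n\ge1$, then $x\mapsto\big(\int_0^\infty h(rx)r^{n-1}dr\big)^{-1/n}$ is a norm.

## 3 fastPRIM beyond Normality

### 3.1 fastPRIM for Standard Normality

Define
$$\vartheta(c)=\frac{d\log\gamma_1([-c,c])}{d\log c}=\Big(\int_0^1e^{c^2(1-u^2)/2}du\Big)^{-1}.$$
This function decreases continuously and strictly from $1$ to $0$ on $(0,\infty)$. The next lemma is folklore. We prove it because we need its equality case.

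**Lemma 1.** *If $P$ is a parallelotope centered at the origin with volume $(2c)^p$, then $\gamma_p(P)\le\gamma_p([-c,c]^p)$. Equality holds only if $P=U[-c,c]^p$ with $U$ orthogonal.*

*Proof.* Write $P=\{x:|\langle a_i,x\rangle|\le1\text{ for all }i\}$. By Gram–Schmidt, under $\gamma_p$ we have $\langle a_i,x\rangle=r_i\xi_i+\zeta_i$. Here the $\xi_i$ are independent standard normals, $\zeta_i$ is linear in $\xi_1,\dots,\xi_{i-1}$, and the $r_i>0$ have product $c^{-p}$.

Given the earlier $\xi$'s, the $i$-th constraint has probability at most $\gamma_1([-1/r_i,1/r_i])$, and strictly less unless $\zeta_i=0$. Hence
$$\gamma_p(P)\le\prod_i\gamma_1([-1/r_i,1/r_i])\le\gamma_1([-c,c])^p.$$
The last step uses the strict concavity of $s\mapsto\log\gamma_1([-e^s,e^s])$. Equality forces $\zeta_i\equiv0$ and $r_i=1/c$ for all $i$. ∎

### 3.2 fastPRIM and Independent Components

Let $Y_1,\dots,Y_p$ be independent with unimodal densities $f_j$. The largest probability of a PC box of volume $v$ is
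$$\Pi(v)=\max\Big\{\prod_jQ_j(t_j):\prod_j2t_j=v\Big\}.\tag{1}$$
The maximum is attained, since each $Q_j$ is continuous, bounded by $1$, and vanishes at $0$. For $\lambda\ge1$ we have $\Pi(v)\le\Pi(\lambda v)\le\lambda\Pi(v)$. Thus $\Pi$ increases continuously from $0$ to $1$. The increase is strict while $\Pi<1$, because a factor $Q_j(t_j)<1$ grows when $t_j$ does.

Call $t=(t_1,\dots,t_p)$ *balanced with exponent* $\theta\in[0,1]$ if
$$2t_jf_j^*(t_j+)\le\theta\,Q_j(t_j)\le2t_jf_j^*(t_j-)\qquad\text{for all }j.\tag{2}$$
In words, peeling the same small fraction of the volume costs the same probability in every direction.

**Lemma 2.** *Every maximizer in (1) is balanced. If the components are light, every balanced $t$ is a maximizer for its own volume.*

*Proof.* The one-sided derivatives of $s\mapsto\log Q_j(e^s)$ at $\log t_j$ are $\theta_j^\pm=2t_jf_j^*(t_j\pm)/Q_j(t_j)$. They satisfy $0\le\theta_j^+\le\theta_j^-\le1$. At a maximizer, raising $\log t_i$ and lowering $\log t_j$ by the same amount gives $\theta_i^+\le\theta_j^-$. So (2) holds with $\theta=\max_i\theta_i^+$.

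If $f_j$ is light, then $f_j^*(x)=e^{-\phi(x^2)}$ with $\phi$ convex and nondecreasing. Inside the support,
$$1/\theta_j^+=\int_0^1e^{\phi(t_j^2)-\phi(u^2t_j^2)}du$$
is nondecreasing in $t_j$. From the end of the support onward, $\theta_j^+=0$. Hence each $\log Q_j(e^s)$ is concave. Condition (2) says that $\theta$ is a common supergradient of these functions, which implies maximality. ∎

> **Algorithm 1: Balanced fastPRIM**
>
> - (PCA) Rotate to the components $Y_1,\dots,Y_p$.
> - (Balancing) Choose a balanced $t$ with $\prod_jQ_j(t_j)=\beta$.
> - (Peeling) On each axis $j$, keep a most probable interval of length $2t_j$.

If the components differ only in location and scale, the choice $Q_j(t_j)=\beta^{1/p}$ is balanced. For symmetric components this gives the original fastPRIM box.

### 3.3 The Tangent Normal Curve

**Lemma 3.** *Let $f=f^*$ be light or heavy. Let $t,c>0$ satisfy $2tf(t+)\le\vartheta(c)Q(t)\le2tf(t-)$. Let $g$ be the multiple of $e^{-c^2x^2/(2t^2)}$ with $\int_{-t}^tg=Q(t)$, and put*
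$$\Delta(u)=\int_0^u(g-f).$$
*Then $\Delta\ge0$ on $(0,\infty)$ if $f$ is light, and $\Delta\le0$ if $f$ is heavy. In the strict cases, $t$ is the only positive zero of $\Delta$.*

*Proof.* By the definition of $\vartheta$, we have $2tg(t)=\vartheta(c)Q(t)$. Therefore $f(t+)\le g(t)\le f(t-)$. Also $\Delta(0)=\Delta(t)=0$.

Suppose $f$ is light. The function $\rho(s)=\log(f/g)(\sqrt s)$ is concave, and $\rho(t^2-)\ge0\ge\rho(t^2+)$. Since $\Delta(t)=0$, either $\rho$ vanishes on $(0,t^2)$ or it takes both signs there. In the second case, concavity and $\rho(t^2-)\ge0$ give a point $s_0$ such that $\rho<0$ on $(0,s_0)$ and $\rho>0$ on $(s_0,t^2)$. Then $\Delta$ first increases and afterwards decreases back to zero. In both cases $\Delta\ge0$ on $[0,t]$.

In both cases there is also $s_1<t^2$ with $\rho(s_1)\ge0$. If $\rho(s_2)>0$ for some $s_2>t^2$, concavity would give $\rho(t^2+)>0$, which is false. So $f\le g$ beyond $t$, and $\Delta\ge0$ there too.

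If $f$ is strictly light, only the second case occurs, and we may take $\rho(s_1)>0$. Then $\rho<0$ beyond $t^2$, so $\Delta>0$ except at $0$ and $t$.

If $f$ is heavy, then $f(t)=g(t)$ and $\log(g/f)(\sqrt s)$ is concave. The same argument applies with $f$ and $g$ interchanged. ∎

## 4 Comparison of the PC Box with All Parallelotopes

Because a balanced box has the same exponent in all directions, Lemma 3 applies to every component with the same $c$.

**Proposition 1.** *Let the $f_j$ be light, and let $t$ be balanced with exponent $\vartheta(c)\in(0,1)$. Put $D=\operatorname{diag}(t_j/c)$. For every origin-symmetric convex body $K$,*
$$\frac{\int_K\prod_jf_j^*(y_j)\,dy}{\prod_jQ_j(t_j)}\le\frac{\gamma_p(D^{-1}K)}{\gamma_p([-c,c]^p)}.\tag{3}$$
*If instead the $f_j$ are heavy, the inequality is reversed. If equality holds and $f_j$ is strictly light (respectively, strictly heavy), then the projection of $K$ on the $j$-th axis is $[-t_j,t_j]$.*

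*Proof.* Let $g_j$ and $\Delta_j$ be given by Lemma 3. Inequality (3) says that $\int_K\prod_jf_j^*\le\int_K\prod_jg_j$. Following Kanter, we replace one factor at a time.

Fix $j$, and choose $h_k\in\{f_k^*,g_k\}$ for each $k\ne j$. Let $m(x)$ be the integral of $\prod_{k\ne j}h_k(y_k)$ over the section $K\cap\{y_j=x\}$. Each $h_k$ is a mixture of indicators of centered intervals. For such indicators the section integral is even and log-concave in $x$, by Prékopa's theorem. Hence $m$ is even and nonincreasing on $[0,\infty)$. It is also bounded.

Let $u_r$ be the half-length of the interval $\{m>r\}$. Replacing $f_j^*$ by $g_j$ changes the integral over $K$ by
$$\int(g_j-f_j^*)\,m=2\int_0^\infty\Delta_j(u_r)\,dr.\tag{4}$$
By Lemma 3 this has the required sign.

Now suppose equality holds and $f_j$ is strict. Replace the $j$-th factor last, so that all the $h_k$ are positive everywhere. If $[-w,w]$ is the projection of $K$, then $m>0$ on $(-w,w)$, and so $u_r\uparrow w$ as $r\downarrow0$. Since (4) vanishes, $u_r\in\{0,t_j\}$ for almost every $r$. Thus $w=t_j$. ∎

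**Theorem 1.** *Let $Y_1,\dots,Y_p$ be independent and light. Then every parallelotope $P$ satisfies*
$$\mathbf P[Y\in P]\le\Pi(\operatorname{Vol}(P)).$$
*Consequently, for every $\beta\in(0,1)$, the box of Algorithm 1 is optimal. If at most one component fails to be strictly light, every optimal parallelotope is a PC box.*

*Proof.* Let $v=\operatorname{Vol}(P)$, and let $t$ be a maximizer in (1), with exponent $\theta$. If $\theta=0$, then $\Pi(v)=1$. If $\theta=1$, each $f_j^*$ is constant on $(0,t_j)$, so $\Pi(v)$ is $v$ times the essential supremum of the density of $Y$. In both cases the inequality is immediate.

Otherwise write $\theta=\vartheta(c)$, and let $P_0$ be the translate of $P$ centered at the origin. The parallelotope $D^{-1}P_0$ has volume $(2c)^p$. Apply (A) to the $f_j$ and the indicators of the intervals $I_i$. Then apply Proposition 1 and Lemma 1:
$$\mathbf P[Y\in P]\le\int_{P_0}\prod_jf_j^*\le\Pi(v)\,\frac{\gamma_p(D^{-1}P_0)}{\gamma_p([-c,c]^p)}\le\Pi(v).\tag{5}$$
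By Lemma 2, the box of Algorithm 1 has volume $\Pi^{-1}(\beta)$. Every smaller parallelotope has probability below $\beta$, so this box is optimal.

For the last claim, let $P$ be optimal, so that $\mathbf P[Y\in P]=\Pi(v)=\beta$. We have $\theta\ne0$ because $\beta<1$. We have $\theta\ne1$ because at least one component is strictly light. Thus (5) holds with equality throughout.

By Lemma 1, $P_0=DU[-c,c]^p$ with $U$ orthogonal. Its projection on the $j$-th axis has half-length $t_j\sum_k|U_{jk}|$. By Proposition 1, $\sum_k|U_{jk}|=1$ for every strictly light component $j$. Such a row of $U$ is a signed coordinate vector. This holds for at least $p-1$ rows, and by orthogonality for all of them. ∎

**Remark 2.** By Remark 1, under the last hypothesis of Theorem 1 the edges of an optimal parallelotope identify the columns of an arbitrary mixing matrix, up to order and scale. One level $\beta$ suffices. For bounded sources and $\beta=1$, this is the minimum-range principle studied by Vrins, Lee and Verleysen (2007).

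For heavy components the PC orientation becomes the worst one.

**Theorem 2.** *Let $Y_1,\dots,Y_p$ be independent and heavy. Let $t$ be balanced, and put $T=\operatorname{diag}(t_j)$. For every orthogonal $U$,*
$$\mathbf P\big[Y\in TU[-1,1]^p\big]\ge\mathbf P\big[Y\in T[-1,1]^p\big].\tag{6}$$
*If at most one component fails to be strictly heavy, the inequality is strict unless $U$ is a signed permutation. In that case no PC box is optimal, for any $\beta\in(0,1)$.*

*Proof.* A heavy density is positive and strictly decreasing on $(0,\infty)$, by convexity and integrability. So the exponent lies in $(0,1)$. Apply the reversed form of (3) to $K=TU[-1,1]^p$. The right side is $1$ by rotation invariance of $\gamma_p$, which gives (6). The equality case follows as in Theorem 1.

Suppose a PC box were optimal, so that $\Pi(V_\beta)\ge\beta$. Apply the strict inequality to a maximizer in (1) with $v=V_\beta$. This gives a parallelotope of volume $V_\beta$ and probability greater than $\beta$. Shrinking it slightly contradicts the definition of $V_\beta$. ∎

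**Remark 3.** For identically distributed heavy components every centered cube is balanced. Hence $\|UY\|_\infty$ is stochastically smaller than $\|Y\|_\infty$ for every orthogonal $U$. For identically distributed, symmetric, light components, Proposition 1 (or the trivial cases $\theta=0,1$) shows that it is stochastically larger.

## 5 Dependent Components in High Dimension

In this section $Y$ has a log-concave density that is invariant under sign changes of the coordinates. We fix $\beta$ and write $\ell=\log p$. Constants $C$ depend only on $\beta$, and $p$ is larger than a number depending only on $\beta$.

### 5.1 Reduction to Marginal Quantiles

Define $q_\alpha(a)$ by $\mathbf P[|\langle a,Y\rangle|>q_\alpha(a)]=\alpha$, with $q_\alpha(0)=0$. Consider peeling probability $\alpha/2$ from both ends of every coordinate in some basis. The least volume obtainable in this way is
$$\widehat V_\alpha=\inf_A\frac{\prod_i2q_\alpha(a_i)}{|\det A|}.$$
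The function $t\mapsto-\log\mathbf P[|\langle a,Y\rangle|>t]$ is convex on $[0,\infty)$ and vanishes at zero. Therefore
$$q_\alpha(a)\le\frac{\log(1/\alpha)}{\log(1/\alpha')}\,q_{\alpha'}(a)\qquad(\alpha\le\alpha').\tag{7}$$

Put $\alpha_0=(1-\beta)/p$. The union bound gives $V_\beta\le\widehat V_{\alpha_0}$. In a given basis the union bound can be very wasteful. The next theorem shows that almost nothing is lost once the basis is optimized.

**Theorem 3.**
$$V_\beta^{1/p}\le\widehat V_{\alpha_0}^{1/p}\le\Big(1+C\frac{\log\log p}{\log p}\Big)V_\beta^{1/p}.$$

The closest earlier work concerns Sudakov minoration for log-concave vectors (Latała, 2014; Bednorz, Martynek and Meller, 2026). Such minorations allow the loss of a universal constant, whereas comparing boxes requires the constant $1$.

*Proof.* After rescaling the axes, $Y$ has identity covariance. Let $P$ have probability at least $\beta$. By Anderson's theorem we may assume $P=\{y:|\langle a_i,y\rangle|\le1\text{ for all }i\}$. A symmetric log-concave density of variance $\sigma^2$ is at most $1/\sigma$, so $|a_i|\le2/\beta$. Put
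$$M=A'A,\qquad\eta=\ell^{-16},\qquad L=\ell^{18},\qquad\alpha=\ell^{27}/p,$$
and note that $\operatorname{tr}M\le Cp$. We will replace the $a_i$ by weakly correlated vectors $b_i$, with almost no change in determinant, and show that their quantiles exceed $1$ only slightly on average.

*Step 1: the new directions.* For $S\subset\{1,\dots,p\}$, let $M_S$ be the corresponding principal submatrix. Choose $S$ to minimize
$$\log\det(I+M_S/L)+\eta|S^c|.$$
Put $k=|S^c|$ and $H=(I+M_S/L)^{-1}$. Comparison with the full index set shows that the minimum is at most $\operatorname{tr}M/L$. Hence
$$k\le Cp/\ell^2,\qquad\det H\ge e^{-Cp/L}.\tag{8}$$
Deleting $j$ from $S$ multiplies $\det(I+M_S/L)$ by $H_{jj}$. By minimality $H_{jj}\ge e^{-\eta}$. Since $0\preceq H\preceq I$, it follows that $((I-H)^2)_{jj}\le\eta$.

Let $a_i^S$ be the restriction of $a_i$ to $S$. Define $b_i=Ha_i^S$ and $d_i=(I-H)a_i^S$, both extended by zero outside $S$. Then
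$$|b_i|\le C,\qquad\langle b_i,d_i\rangle\ge0,\qquad\|d_i\|_\infty\le C\ell^{-8}.\tag{9}$$
Moreover $\sum_ib_ib_i'=HM_SH\preceq LI$. So for all real $z_i$,
$$\Big|\sum_iz_ib_i\Big|^2\le L\sum_iz_i^2.\tag{10}$$

*Step 2: a test function.* Let $W_i=\langle b_i,Y\rangle$, $G_i(t)=\mathbf P[|W_i|>t]$ and $h_i=q_\alpha(b_i)$. Let $\mathcal I=\{i:h_i>1\}$. For $i\in\mathcal I$, choose $\tau_i$ to maximize $G_i(t)e^{\ell^2t}$ on $[0,h_i]$. Comparison with $t=h_i$, and then with $t=\tau_i-\ell^{-2}$, gives
$$G_i(\tau_i)\ge\alpha,\qquad\tau_i\ge h_i-1/\ell,\qquad G_i(\tau_i-\ell^{-2})\le eG_i(\tau_i).$$

Take a smooth, odd, nondecreasing function $\psi_i$ that equals $0$ on $[0,\tau_i-\ell^{-2}]$ and $1$ on $[\tau_i,\infty)$, with $\psi_i'\le C\ell^2$ and $|\psi_i''|\le C\ell^4$. Put
$$\mathcal E_i=\{|W_i|>\tau_i-\ell^{-2}\},\qquad\pi_i=\mathbf E|\psi_i(W_i)|.$$
Then $1/p\le\alpha\le\pi_i\le\mathbf P[\mathcal E_i]\le e\pi_i$. Let $R$ be a polynomial of degree $d\le2$, and let $r\in\{1,2,3\}$. Hölder's inequality with exponent $\ell$, together with (B), gives
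$$\mathbf E\big[|R(Y)|^r\mathbf 1_{\mathcal E_i}\big]\le C\ell^{dr}\|R(Y)\|_2^r\,\pi_i.\tag{11}$$
Define
$$\Psi(y)=\sum_{i\in\mathcal I}\frac{\psi_i(\langle b_i,y\rangle)\langle a_i,y\rangle-|\psi_i(\langle b_i,y\rangle)|}{\pi_i}.$$
This function is nonpositive on $P$.

*Step 3: its mean.* Fix $i\in\mathcal I$ and drop that index, so that $b_j$ and $d_j$ now denote coordinates. By sign symmetry, $\mathbf E[\psi(W)Y_j]=0$ for $j\notin S$. Hence
$$\mathbf E[\psi(W)\langle a,Y\rangle]=\mathbf E[\psi(W)W]+\mathbf E[\psi(W)\langle d,Y\rangle].$$
The first term is at least $(h-2/\ell)\pi$.

For the second term, let $W^j=W-2b_jY_j$ be the value of $W$ after changing the sign of $Y_j$. Symmetry and Taylor's formula give
$$\mathbf E[Y_j\psi(W)]=\tfrac12\mathbf E\big[Y_j(\psi(W)-\psi(W^j))\big]=b_j\mathbf E[Y_j^2\psi'(W)]+\varepsilon_j.$$
The Taylor remainder vanishes unless $|W|$ or $|W^j|$ exceeds $\tau-\ell^{-2}$. By symmetry and (11),
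$$|\varepsilon_j|\le C\ell^4b_j^2\,\mathbf E[|Y_j|^3\mathbf 1_{\mathcal E}]\le C\ell^7b_j^2\pi.$$
Put $R=\sum_jd_jb_j(Y_j^2-1)$. Multiplying by $d_j$, summing, and using (9), we obtain
$$\mathbf E[\psi(W)\langle d,Y\rangle]\ge\langle b,d\rangle\,\mathbf E\psi'(W)-\mathbf E[|R|\psi'(W)]-C\pi/\ell.$$
The first term on the right is nonnegative. The Poincaré inequality and (9) give $\|R\|_2\le C\ell^{1/2-8}$. By (11), $\mathbf E[|R|\psi'(W)]\le C\ell^4\|R\|_2\,\pi\le C\pi/\ell$. Altogether,
$$\mathbf E\Psi(Y)\ge\sum_{i\in\mathcal I}(h_i-1)-Cp/\ell.\tag{12}$$

*Step 4: its variance.* We have $\nabla\Psi(Y)=\sum_{i\in\mathcal I}\pi_i^{-1}z_ib_i+\Theta$, where
$$|z_i|\le C\ell^2(1+|\langle a_i,Y\rangle|)\mathbf 1_{\mathcal E_i},\qquad\Theta=\sum_{i\in\mathcal I}\pi_i^{-1}\psi_i(W_i)a_i.$$
By (10) and (11), the first sum has mean square at most $CL\ell^6p/\alpha$. The vector $\Theta$ has mean zero because the $\psi_i$ are odd. Apply the Poincaré inequality to each of its coordinates, and then (10):
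$$\mathbf E|\Theta|^2\le C\ell L\sum_{i\in\mathcal I}\pi_i^{-2}|a_i|^2\,\mathbf E\psi_i'(W_i)^2\le CL\ell^5p/\alpha.$$
One more use of the Poincaré inequality gives
$$\operatorname{Var}\Psi(Y)\le CL\ell^7p/\alpha=Cp^2/\ell^2.$$
Since $\mathbf P[\Psi(Y)\le0]\ge\beta$, Chebyshev's inequality yields $\mathbf E\Psi(Y)\le Cp/\ell$. Combined with (12), this gives
$$\prod_{i=1}^p\max(1,h_i)\le e^{Cp/\ell}.\tag{13}$$

*Step 5: the determinant.* Let $B$ be the $p\times|S|$ matrix with rows $b_i$. Fischer's inequality and the arithmetic–geometric mean inequality give
$$(\det A)^2\le\det M_S\,\det M_{S^c}\le\det M_S\,(Cp/k)^k,$$
where the last factor is $1$ if $k=0$. Also $\det(B'B)=\det M_S\,(\det H)^2$. By the Cauchy–Binet formula, some set $J$ of $|S|$ rows satisfies $(\det B_J)^2\ge\det(B'B)/\binom pk$. By (8), it follows that
$$|\det B_J|\ge e^{-Cp/\ell}|\det A|.$$

Consider the basis formed by the $b_i$, $i\in J$, and the coordinate vectors $e_j$, $j\notin S$. Its determinant is $\pm\det B_J$. By (7) with $\alpha'=1/2$ and Chebyshev's inequality, $q_\alpha(e_j)\le C\ell$. Using (8) and (13),
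$$\widehat V_\alpha\le\frac{2^pe^{Cp/\ell}(C\ell)^k}{|\det B_J|}\le e^{Cp/\ell}\operatorname{Vol}(P).$$
Finally, (7) gives $\widehat V_{\alpha_0}^{1/p}\le(1+C\log\ell/\ell)\,\widehat V_\alpha^{1/p}$. Taking the infimum over $P$ completes the proof. ∎

### 5.2 Jointly Light Components

Call $Y$ *jointly light* if it has a density $F(y_1^2,\dots,y_p^2)$, where $F$ is log-concave on $[0,\infty)^p$ and nonincreasing in each variable. Such a density is itself log-concave. The class contains all vectors with independent, symmetric, light components. It also contains the uniform law on any $\ell_q$ ball with $q\ge2$, and on any convex body that is an intersection of centered ellipsoids aligned with the axes.

We first compare moments. For independent uniform variables the next inequality goes back to Latała and Oleszkiewicz (1995). For exponential power laws and $\ell_q$ balls, see Eskenazis, Nayar and Tkocz (2018). The normalization by normal moments is that of Nayar and Oleszkiewicz (2012).

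**Proposition 2.** *If $Y$ is jointly light, then for every integer $N\ge1$ and every $a\in\mathbb R^p$,*
$$\|\langle a,Y\rangle\|_{2N}^2\ge\sum_ja_j^2\|Y_j\|_{2N}^2.$$

*Proof.* For a multi-index $k$ with $\sum_jk_j=N$, put
$$m_k=\frac{\mathbf E\prod_jY_j^{2k_j}}{\prod_j(2k_j-1)!!}=2^{-N}\pi^{p/2}\int_{[0,\infty)^p}F(s)\prod_j\frac{s_j^{k_j-1/2}}{\Gamma(k_j+1/2)}\,ds,$$
where $\Gamma(\cdot)$ is the gamma function. By sign symmetry,
$$\mathbf E\langle a,Y\rangle^{2N}=(2N-1)!!\sum_k\frac{N!}{\prod_jk_j!}\,m_k\prod_ja_j^{2k_j}.\tag{14}$$
By the multinomial theorem, it suffices to prove
$$m_k\ge\prod_jm_{Ne_j}^{k_j/N}.\tag{15}$$
We first show that, whenever $i\ne j$ and $k_i,k_j\ge1$,
$$m_k^2\ge m_{k+e_i-e_j}\,m_{k-e_i+e_j}.\tag{16}$$

Take $i=1$ and $j=2$. Substitute $s_l=e^{u_l}$ in the other variables, and define
$$\widetilde F(s_1,s_2)=\int F(s_1,s_2,e^{u_3},\dots,e^{u_p})\prod_{l\ge3}e^{(k_l+1/2)u_l}\,du.$$
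The integrand is jointly log-concave, because $F$ is log-concave and nonincreasing. So $\widetilde F$ is log-concave and nonincreasing, and $\widetilde F(|s_1|,|s_2|)$ is even and log-concave.

Let $n=k_1+k_2+1$ and $w(u)=\int_0^\infty\widetilde F(ru,r)r^{n-1}dr$. By (C), $w^{-1/n}$ is convex on $(0,\infty)$. Put $z=k_1+1/2$. Up to a common factor, the three numbers in (16) are $J_w(z)$ and $J_w(z\pm1)$, where
$$J_w(x)=\frac{\int_0^\infty u^{x-1}w(u)\,du}{\Gamma(x)\Gamma(n-x)}.$$

We use the classical two-crossings argument. For $w_0(u)=(\lambda u+\nu)^{-n}$, we have $J_{w_0}(x)=\lambda^{-x}\nu^{x-n}/\Gamma(n)$. Choose $\lambda,\nu>0$ so that $J_{w_0}=J_w$ at both points $z\pm1$. By convexity, $\{w>w_0\}$ is an interval $(u_1,u_2)$. If it is empty, then $w=w_0$. Otherwise define
$$R(u)=\begin{cases}(u-u_1)(u_2-u),&u_2<\infty,\\ u-u_1,&u_2=\infty.\end{cases}$$
Then $\int_0^\infty u^{z-2}R(u)(w-w_0)\,du\ge0$. The constant and quadratic terms of $R$ contribute zero, and its linear coefficient is positive. In every case, therefore,
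$$J_w(z)\ge J_{w_0}(z)=\sqrt{J_w(z-1)J_w(z+1)},$$
which is (16).

We pass from (16) to (15) as one does for mixed volumes. Among the minimizers of $\log m_k-\sum_j(k_j/N)\log m_{Ne_j}$, choose one with the largest $\sum_jk_j^2$. Suppose it had two nonzero entries $k_i,k_j$. By (16), both $k\pm(e_i-e_j)$ would be minimizers, and one of them has a larger sum of squares. So the minimum is attained at some $Ne_j$, where its value is zero. ∎

For log-concave variables, even moments determine extreme quantiles with the right constant.

**Lemma 4.** *Let $W$ be symmetric and log-concave, with $\mathbf P[|W|>q]=\alpha=e^{-b}$ and $b\ge2$. Then*
$$q\le\inf_{N\ge1}\alpha^{-1/(2N)}\|W\|_{2N}\le(e^5\sqrt b)^{1/b}\,q.$$

*Proof.* The first inequality is Markov's. For the second, assume $q=1$. Let $\lambda$ be a subgradient at $1$ of the convex function $-\log\mathbf P[|W|>t]$. Then $\lambda\ge b$, and $\mathbf P[|W|>t]\le\alpha e^{-\lambda(t-1)}$ for all $t\ge0$. Let $r$ be the even integer in $[\lambda,\lambda+2)$. Integration and Stirling's bound give
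$$\alpha^{-1}\mathbf E|W|^r\le e^\lambda r!\,\lambda^{-r}\le e\sqrt r\,(1+2/\lambda)^{\lambda+2}\le e^5\sqrt r.$$
The claim follows because $(e^5\sqrt r)^{1/r}$ decreases in $r$, and $r\ge b$. ∎

**Theorem 4.** *Let $Y$ be jointly light. Let $B$ be the PC box obtained by peeling probability $(1-\beta)/(2p)$ from each tail of each component. Then $\mathbf P[Y\in B]\ge\beta$, and*
$$\operatorname{Vol}(B)^{1/p}\le\Big(1+C\frac{\log\log p}{\log p}\Big)V_\beta^{1/p}.$$

*Proof.* The first claim is the union bound. Write $q=q_{\alpha_0}$. By Lemma 4 and Proposition 2, with $\varepsilon=C\log\ell/\ell$,
$$(1+\varepsilon)^2q(a)^2\ge\inf_N\alpha_0^{-1/N}\sum_ja_j^2\|Y_j\|_{2N}^2\ge\sum_ja_j^2q(e_j)^2.$$
Hadamard's inequality for the matrix $A\operatorname{diag}(q(e_j))$ now gives
$$|\det A|\prod_jq(e_j)\le(1+\varepsilon)^p\prod_iq(a_i).$$
Thus $\operatorname{Vol}(B)\le(1+\varepsilon)^p\,\widehat V_{\alpha_0}$, and Theorem 3 finishes the proof. ∎

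## 6 Examples

**Exponential power components.** Let the components be independent, with densities proportional to $e^{-|x/\sigma_j|^q}$. They are light for $q\ge2$ and strictly heavy for $0<q<2$. By Theorems 1 and 2, a PC box is optimal if and only if $q\ge2$. This holds for every $p\ge2$, every $\beta$ and all scales $\sigma_j$.

**The loss for Laplace components.** Take $q=1$ and unit variances, fix $\beta$, and let $p\to\infty$. The exponent in (2) is $\sqrt2t/(e^{\sqrt2t}-1)$, which is strictly decreasing in $t$. So the best PC box is a cube, with side
$$-\sqrt2\log(1-\beta^{1/p})\sim\sqrt2\log p.$$

Now take an orthogonal matrix whose entries are at most $\sqrt{2/p}$ in absolute value, such as the discrete cosine matrix. For $\lambda=O(\sqrt{\log p})$, each of its rows $u$ satisfies
$$\mathbf Ee^{\lambda\langle u,Y\rangle}=\prod_j(1-\lambda^2u_j^2/2)^{-1}=e^{(1+o(1))\lambda^2/2}.$$
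By the Chernoff and union bounds, a rotated cube of side $(2+o(1))\sqrt{2\log p}$ has probability at least $\beta$.

This is asymptotically optimal. Here $m_k=\prod_jk_j!\ge1$, so by (14) the even moments of $\langle a,Y\rangle$ dominate those of $N(0,|a|^2)$. Lemma 4 gives $q_{\alpha_0}(a)\ge(1-o(1))|a|\sqrt{2\log p}$, uniformly in $a$. Hadamard's inequality and Theorem 3 then give
$$V_\beta^{1/p}\sim2\sqrt{2\log p}.$$
Each side of the best PC box is therefore too long by a factor asymptotic to $\frac12\sqrt{\log p}$. The same holds for distinct variances tending uniformly to $1$, so the loss is not caused by tied eigenvalues.

## 7 Discussion

The PC rotation does not need elliptical level sets in order to be optimal for mode hunting. For independent light components it is exactly optimal, even against oblique boxes and without symmetry. The optimal box is then computed from the marginals alone. On the other hand, symmetry, independence and finite moments together do not suffice. With heavy components it is better to mix the axes than to separate them.

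Our results concern a single full-dimensional box at the population level. For dependent components they are asymptotic, and the proof of Theorem 3 requires very large $p$. We have not proved that a PC box is exactly optimal for every jointly light distribution in every dimension, and we leave this as an open question. The exact optimal orientation for heavy components in a fixed dimension is also left open.
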